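\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\H}{\mathcal{H}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ut}{\underline{t}}

\title{Detecting a Linear Operator between Hilbert Spaces:\\ Separation Rates and Minimax Lower Bounds under Weak Regularity}
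\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a linear operator between Hilbert spaces must be before it can be distinguished from zero with $T$ noisy input--output pairs. The operator has the form $JL^r$, where the input covariance $L$ is unknown and $\Tr(L^s)$ is bounded. For learning, Yang and Shi showed that bounding $J$ in operator norm (weak regularity) rather than in Hilbert--Schmidt norm (strong regularity) costs $s/2$ in smoothness. We show that detection behaves differently. We find the minimax separation rate under weak regularity up to constants, in the prediction norm, the Hilbert--Schmidt norm and all intermediate norms. The rate has three regimes. In one of them weak regularity costs nothing, and in none does it cost the full $s/2$. The optimal test regularizes the inputs and the outputs jointly across scales, and needs only two moments of the noise. Every test based on one quadratic form of the outputs, such as the norm of a stochastic gradient iterate, is polynomially worse. We also find the rate when $L$ is known, which can be polynomially faster. The lower bound at low smoothness follows from a new estimate for two Wishart matrices with a common summand.
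\end{abstract}

\section{Introduction}\label{sec:intro}

Operator learning is concerned with regression problems in which both the covariate and the response are infinite-dimensional. Examples include surrogate models for differential equations, function-on-function regression and structured prediction. Its basic linear model is
\begin{equation}\label{model}
y=S^\dagger x+\epsilon ,
\end{equation}
where $x$ and $y$ take values in real separable Hilbert spaces $\H_1$ and $\H_2$, the operator $S^\dagger$ is bounded, and the noise $\epsilon$ is centered and independent of $x$. Estimation in this model has been studied by spectral regularization \cite{MMS}, by multiscale methods \cite{CSA}, and by stochastic gradient descent (SGD) \cite{YS}.

Yang and Shi \cite{YS} compare two regularity conditions. Both require $S^\dagger=JL^r$, where $L=\be[x\otimes x]$. The \emph{strong} condition, which comes from \cite{MMS}, bounds the Hilbert--Schmidt norm of $J$. The \emph{weak} condition bounds only its operator norm. The two coincide for scalar responses. If $\Tr(L^s)<\infty$ and $r>s/2$, weak regularity of order $r$ implies strong regularity of order $r-s/2$. The lower bound in \cite[Theorem 2.8]{YS} shows that this loss is real when $\H_2$ is infinite-dimensional: an operator can place a little signal in each of many output directions, and a learner has to recover all of them.

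We ask whether the loss persists if one only wants to \emph{detect} the operator, that is, to test $S^\dagger=0$. Applied to residuals, this is also the problem of checking a proposed operator against data. There is a reason to expect a different answer. The noise in \eqref{model} has finite total variance, so it cannot be large in all of the directions that a weakly regular operator uses, and a test may ignore the noisy directions. On the other hand, these directions are unknown, and there may be many more of them than there are observations.

Minimax detection is well understood when the alternative is an ellipsoid \cite{IS,ISS}. For the functional linear model with scalar response, Hilgert, Mas and Verzelen \cite{HMV} obtain the separation rates over sufficiently smooth ellipsoids. Spectrally regularized tests attain analogous rates for two-sample problems \cite{HSL}, regression specification \cite{SLZ} and independence \cite{KST}, again under Hilbert-norm source conditions. Tests for functional responses are developed in \cite{KMSZ,DT}. For Gaussian vectors whose dimensions are at most proportional to the sample size, Ramdas, Isenberg, Singh and Wasserman \cite{RISW} prove a lower bound for testing a cross-covariance, using alternatives of rank one. To our knowledge, detection under an operator-norm source condition has not been studied. The rate that the ellipsoid theory suggests for it is the one with smoothness $r-s/2$.

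We show that this rate is never optimal, and we find the optimal one for the model class of \cite{YS}, without logarithmic gaps. Table \ref{tab} shows the outcome in the simplest case $s=1$. There, weak and strong regularity have the same detection rate exactly when $r\ge(\sqrt5-1)/4$. Below this threshold, the hardest operators have rank much larger than the sample size and are concealed by the unknown covariances of both the input and the noise.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\toprule
Regularity & Task & Exponent & $r=1/6$\\
\midrule
weak & learning, up to a logarithm \cite{YS} & $\frac{2r}{2r+1}$ & $1/4$\\
weak & detection by a quadratic form, at best & $\frac{4r}{4r+1}$ & $2/5$\\
weak & detection & $\min\{\frac{4r+2}{4r+3},\frac{4r}{2r+1}\}$ & $1/2$\\
weak & detection with $L$ known & $\min\{\frac{4r+2}{4r+3},\frac{6r}{4r+1}\}$ & $3/5$\\
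strong & detection & $\frac{4r+2}{4r+3}$ & $8/11$\\
\bottomrule
\end{tabular}
\caption{Exponents of $1/T$ for the squared prediction norm when $s=1$.}\label{tab}
\end{table}

Section \ref{sec:main} states the assumptions, the test and the main theorems. Section \ref{sec:basic} decomposes the test statistic and collects basic estimates. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:conc} concludes, and the Appendix contains the proofs of the auxiliary results.

\section{Main Results}\label{sec:main}

Throughout, $\H_1$ and $\H_2$ are infinite-dimensional. We write $f\otimes h=\ip{h}{\cdot}f$. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, and $\preceq$ is the order of self-adjoint operators. The positive eigenvalues of $L$ and corresponding orthonormal eigenvectors are $\lambda_k$ and $\phi_k$. We observe independent copies $(x_t,y_t)_{t=1}^T$ of a pair $(x,y)$ with law $\rho$.

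\subsection{Regularity Assumptions}

Fix $\sigma,r,R,Q>0$, $0<s\le1$ and $c\ge3$. The following assumptions are those of \cite{YS}. The input need not be centered.

\begin{assumption}[Noise]\label{as:noise}
Model \eqref{model} holds, $\epsilon$ is centered and independent of $x$, and $\be\|\epsilon\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Input]\label{as:input}
$\Tr(L)\le1$, $\Tr(L^s)\le Q$, and $\be\ip xh^4\le c\ip h{Lh}^2$ for all $h\in\H_1$.
\end{assumption}

\begin{assumption}[Weak regularity]\label{as:weak}
$S^\dagger=JL^r$ with $\|J\|\le R$.
\end{assumption}

Let $\P$ be the class of laws satisfying Assumptions \ref{as:noise}--\ref{as:weak}. Let $\widetilde\P\subset\P$ be the strongly regular subclass, in which $\|J\|_{\HS}\le R$. For $0\le\alpha\le1/2$ we measure the size of the target by
\[
\Delta_\alpha=\|S^\dagger L^\alpha\|_{\HS}^2 .
\]
Thus $\Delta_{1/2}=\be\|S^\dagger x\|^2\le R^2$ is the prediction error of the zero operator, and $\Delta_0$ is its estimation error. A test $\Phi$ is a measurable $\{0,1\}$-valued function of the sample. Its risk over a class $\mathcal Q$ at separation $\gamma$ is
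\[
\Rk_\alpha(\Phi,\mathcal Q,\gamma)=\sup_{\rho\in\mathcal Q:\,S^\dagger=0}\bp(\Phi=1)+\sup_{\rho\in\mathcal Q:\,\Delta_\alpha\ge\gamma}\bp(\Phi=0).
\]
We say that $L$ is \emph{known} if the test may also depend on $L$. Fix $\delta\in(0,1)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(\sigma,r,R,s,Q,c,\alpha,\delta)$.

Put $a=2r+1$ and $b=2r+2\alpha\le a$, and define
\begin{equation}\label{exps}
\kappa_1=\frac{2b}{2a+s},\quad
\kappa_2=\frac{b-s}{a-s},\quad
\kappa_3=\frac{(1+s)(b-s)}{s(a+1-s)},\quad
\kappa_4=\frac{3(b-s)}{2a-s},
\end{equation}
\[
\kappa=\min\{\kappa_1,\kappa_2,\kappa_3\},\qquad \kappa'=\min\{\kappa_1,\kappa_2,\kappa_4\}.
\]
We write $\kappa(\alpha)$ and so on when the dependence on $\alpha$ matters. For the class $\P$ we assume $b>s$. This is automatic when $\alpha=1/2$, and Subsection \ref{sub:high} shows that no vanishing separation is possible without it. Cross-multiplication gives
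\begin{equation}\label{order}
\kappa_2\le\kappa_4\le\kappa_3\quad\text{if }a\ge2s,\qquad
\kappa_3<\kappa_4<\kappa_2\quad\text{if }a<2s.
\end{equation}

\subsection{Upper Bounds on Separation Rates}\label{sub:test}

We first describe the test. Let $n=\lfloor T/5\rfloor$, $\delta_0=\delta/9$ and $\tau=100\sqrt c\,(R+\sigma)$. We symmetrize and clip the outputs by setting
\[
\pi(z)=\frac{z}{\sqrt{1+\|z\|^2/\tau^2}},\qquad u_i=\pi(y_i-y_{2n+i}),\quad 1\le i\le2n .
\]
The operators
\[
\widehat\Sigma=\frac1n\sum_{i=n+1}^{2n}u_i\otimes u_i,\qquad
\widehat L=\frac1n\sum_{i=4n+1}^{5n}x_i\otimes x_i
\]
and the pairs $(x_i,u_i)_{i\le n}$ are mutually independent. Set
\[
\gamma=\gamma_\alpha=T^{-\kappa(\alpha)},\qquad \ell_*=\gamma^{1/(b-s)},\qquad
\ut=\Big(\frac{256\,cQ}{\delta_0^2\,n}\Big)^{1/s}.
\]
Let $\ell_j=2^{-j}$ and $\I=\{j\ge0:\ell_j\ge\ell_*\}$. For $j\in\I$ define
\[
w_j=\ell_j^{2\alpha-2},\quad \nu_j=\ell_j^b/\gamma,\quad t_j=\max\{\ell_j,\ut\},
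\]
\[
V_j=(I+\widehat\Sigma/\nu_j)^{-1},\qquad W_j=(I+\widehat L/t_j)^{-1}.
\]
The main statistic is
\begin{equation}\label{stat}
U_\alpha=\sum_{j\in\I}\frac{w_j}{n(n-1)}\sum_{1\le i\ne i'\le n}\ip{u_i}{V_ju_{i'}}\ip{x_i}{W_jx_{i'}} .
\end{equation}
For a constant $K_1$, the test $\Phi_T$ rejects when
\begin{equation}\label{test}
\Big\|\frac1T\sum_{t=1}^Ty_t\Big\|^2>\frac{\tau^2}{\delta_0T},\qquad\text{or}\quad U_{1/2}>K_1\gamma_{1/2},\qquad\text{or}\quad U_\alpha>K_1\gamma_\alpha .
\end{equation}
When $L$ is known, we replace $\widehat L$, $\ut$ and $\kappa$ by $L$, $0$ and $\kappa'$, and call the resulting test $\Phi_T'$.

Each term of \eqref{stat} estimates the squared norm of a cross-covariance operator normalized on both sides. Such norms go back to \cite{FGSS}, and sample-split regularized U-statistics are used in \cite{HSL}. What matters here is the link $\nu_j=\ell_j^b/\gamma$ between the two regularization levels. It suppresses more output directions at finer input scales, and under weak regularity the total signal lost in this way is only $O(\gamma)$.

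\begin{theorem}\label{thm:upper}
Let $0\le\alpha\le1/2$ and $b>s$. There are constants $K_1$ and $K$ such that, for all sufficiently large $T$,
\[
\Rk_\alpha(\Phi_T,\P,KT^{-\kappa})\le\delta\qquad\text{and}\qquad \Rk_\alpha(\Phi_T',\P,KT^{-\kappa'})\le\delta .
\]
\end{theorem}

For comparison we record the strongly regular case. Its exponent is the familiar one for ellipsoids \cite{ISS,HMV}.

\begin{theorem}\label{thm:strong}
Let $0\le\alpha\le1/2$. There are a constant $K$ and tests $\widetilde\Phi_T$, not using $L$, such that $\Rk_\alpha(\widetilde\Phi_T,\widetilde\P,KT^{-\kappa_1})\le\delta$ for all sufficiently large $T$.
\end{theorem}

\subsection{Minimax Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $0\le\alpha\le1/2$. There is a constant $K'>0$ such that the following hold for all sufficiently large $T$.
\begin{enumerate}
\item[(1)] If $b>s$, every test satisfies $\Rk_\alpha(\Phi,\P,K'T^{-\kappa})>\delta$.
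\item[(2)] If $b>s$, every test with $L$ known satisfies $\Rk_\alpha(\Phi,\P,K'T^{-\kappa'})>\delta$.
\item[(3)] Every test with $L$ known satisfies $\Rk_\alpha(\Phi,\widetilde\P,K'T^{-\kappa_1})>\delta$.
\end{enumerate}
These bounds hold already for centered Gaussian inputs and noise.
\end{theorem}

The classes in \cite{YS} prescribe $\be\|\epsilon\|^2=\sigma^2$ exactly. This does not change the rates. Any missing variance can be supplied by an independent symmetric jump of probability $o(1/T)$, which changes the law of the sample by $o(1)$ in total variation.

The minimax separation rates are therefore $T^{-\kappa}$, $T^{-\kappa'}$ and $T^{-\kappa_1}$. The three regimes of $\kappa$ correspond to hardest alternatives of rank one ($\kappa_1$), of rank $T^{s/(a-s)}\le T$ ($\kappa_2$), and of rank $T^{(1+s)/(a+1-s)}\gg T$ ($\kappa_3$). We spell out the two norms used in \cite{YS}.

\smallskip\noindent\textbf{Prediction norm.} For $\alpha=1/2$ we have $\kappa_2=1>\kappa_1$, so
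\[
\kappa=\min\Big\{\frac{4r+2}{4r+2+s},\ \frac{(1+s)(2r+1-s)}{s(2r+2-s)}\Big\}.
\]
Weak and strong regularity have the same rate if and only if $2a^2\ge s(3-s)a+s^2(1+s)$. This holds for every $r>0$ when $s\le1/2$, and for every $s$ when $r\ge(\sqrt5-1)/4$. Whenever it fails, $\kappa<\kappa'$, so knowing $L$ improves the rate by a power of $T$.

\smallskip\noindent\textbf{Hilbert--Schmidt norm.} For $\alpha=0$ and $r>s/2$ we have $a>2s$, so
\[
\kappa=\kappa'=\min\Big\{\frac{4r}{4r+2+s},\ \frac{2r-s}{2r+1-s}\Big\}.
\]
The two regularity conditions have the same rate if and only if $r\ge1+s/2$.

\subsection{Tests Based on Stochastic Gradient Descent}

Call a test \emph{quadratic} if it is a measurable function of $\mathbf x=(x_1,\dots,x_T)$ and of a single statistic
\begin{equation}\label{quad}
\sum_{t,t'=1}^TA_{tt'}(\mathbf x)\ip{y_t}{y_{t'}},
\end{equation}
where $A(\mathbf x)$ is a measurable symmetric matrix. Consider the SGD iteration $S_1=0$, $S_{t+1}=S_t-\eta_t(S_tx_t-y_t)\otimes x_t$, with step sizes that do not depend on the outputs. Each iterate has the form $\sum_ty_t\otimes h_t(\mathbf x)$. Hence both $\|S_{T+1}L^\alpha\|_{\HS}^2$ and the online gain $\sum_t(\|y_t\|^2-\|y_t-S_tx_t\|^2)$ are of type \eqref{quad}. So are the corresponding statistics for averaged SGD and ridge regression.

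\begin{theorem}\label{thm:quad}
Let $0\le\alpha\le1/2$, $b>s$ and $\kappa_0=\frac{2(b-s)}{2a-s}$. Then $\kappa_0<\kappa$. There is $K'>0$ such that every quadratic test, even with $L$ known, satisfies $\Rk_\alpha(\Phi,\P,K'T^{-\kappa_0})>\delta$ for all $T$.
\end{theorem}

The exponent $\kappa_0$ is $\kappa_1$ with $r$ replaced by $r-s/2$. Quadratic tests thus suffer the whole loss of smoothness that occurs in learning, whereas optimal tests never do.

\section{Decomposition of the Statistic and Basic Estimates}\label{sec:basic}

Fix $\rho\in\P$. Let $(x',y')$ be an independent copy of $(x,y)$, and put
\[
u=\pi(y-y'),\quad F=\be[u\otimes x],\quad \Sigma=\be[u\otimes u],\quad \bar y=\be y,\quad \Gamma=\Sigma+\bar y\otimes\bar y .
\]
Note that $\|u\|\le\tau$. The first lemma says that clipping essentially multiplies the target on the left by a well-conditioned operator, which preserves weak regularity. The three lemmas of this section are proved in the Appendix.

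\begin{lemma}\label{lem:clip}
\begin{enumerate}
\item[(1)] There are operators $D$ and $E$ such that $F=DS^\dagger L+EL^{1/2}$,
\[
\tfrac12I\preceq D\preceq I,\qquad \|E\|_{\HS}^2\le2\|\bar y\|^2+\frac{\Delta_{1/2}^2}{32R^2}.
\]
In particular, $F=0$ when $S^\dagger=0$.
\item[(2)] For all bounded operators $A$ on $\H_2$ and $B$ on $\H_1$,
\[
\be\big[\|Au\|^2\|Bx\|^2\big]\le16c\,\Tr(A\Gamma A^*)\Tr(BLB^*).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:U}
Let $0\preceq V\preceq I$ and $0\preceq W\preceq I$ be deterministic, let $n\ge2$, and put $\theta=\|V^{1/2}FW^{1/2}\|_{\HS}^2$. Then $U=\frac1{n(n-1)}\sum_{1\le i\ne i'\le n}\ip{u_i}{Vu_{i'}}\ip{x_i}{Wx_{i'}}$ has mean $\theta$, and
\[
\Var(U)\lesssim\frac{\theta}{n}\|L^{1/2}WL^{1/2}\|+\frac1{n^2}\|V^{1/2}\Gamma V^{1/2}\|_{\HS}^2\|L^{1/2}WL^{1/2}\|_{\HS}^2 .
\]
\end{lemma}

The first assertion of the next lemma is a regularized version of the lower tail bounds in \cite{KM,Ol}.

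\begin{lemma}\label{lem:event}
With probability at least $1-2\delta_0$,
\begin{equation}\label{event}
\widehat L+tI\succeq\tfrac12(L+tI)\ \text{ for all }t\ge\ut,\qquad\text{and}\qquad\|\widehat\Sigma-\Sigma\|_{\HS}\le\frac{\tau^2}{\sqrt{\delta_0n}} .
\end{equation}
\end{lemma}

By Lemma \ref{lem:U}, the statistic splits as $U_\alpha=\Theta_\alpha+(U_\alpha-\Theta_\alpha)$, where
\[
\Theta_\alpha=\be[U_\alpha\mid\widehat L,\widehat\Sigma]=\sum_{j\in\I}w_j\theta_j,\qquad\theta_j=\|V_j^{1/2}FW_j^{1/2}\|_{\HS}^2 .
\]
We call $\Theta_\alpha$ the signal and $U_\alpha-\Theta_\alpha$ the fluctuation. The first rule in \eqref{test} will allow us to assume
\begin{equation}\label{smallmean}
\|\bar y\|^2\le\frac{4\tau^2}{\delta_0T}.
\end{equation}

\section{Analysis of Upper Bounds}\label{sec:upper}

\subsection{Upper Bounds under the Weak Regularity Condition}

We treat $\Phi_T$ and $\Phi_T'$ together. Put $\ell_\circ=\gamma^{1/b}\ge\ell_*$, and note that $w_j=\ell_j^{b-a-1}$. The choice of $\gamma$ gives
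\begin{equation}\label{four}
\begin{aligned}
&\text{(i)}\ \ \ell_\circ^{\,b-a-s/2}\le\gamma T, &\qquad&\text{(ii)}\ \ \ell_*^{\,b-a}\le\gamma T,\\
&\text{(iii)}\ \ \ut\,\ell_*^{\,b-a-1}\lesssim\gamma T, &&\text{(iv)}\ \ T^{-1/2}\ell_*^{\,b-a-s/2}\le\gamma T .
\end{aligned}
\end{equation}
Indeed, since $\gamma=\ell_\circ^b=\ell_*^{b-s}$ and $\ut\lesssim T^{-1/s}$, the $i$-th inequality follows from $\gamma\ge T^{-\kappa_i}$. For $\Phi_T$ we have $\kappa\le\kappa_4$ by \eqref{order}. For $\Phi_T'$, inequality (iii) is trivial.

\begin{proposition}[Signal]\label{prop:signal}
Assume \eqref{smallmean}. There is a constant $K_2$ such that, with probability at least $1-\delta_0$,
\[
\Theta_\alpha\ge\frac{\delta_0}{64}\Big(\Delta_\alpha-\frac{\ell_*^{\,b-a}\Delta_{1/2}^2}{2R^2}-K_2\gamma\Big).
\]
\end{proposition}

\begin{proof}
Let $P_j$ be the spectral projection of $L$ for the interval $(\ell_j/2,\ell_j]$. Negative powers of $L$ are bounded on its range. Define
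\[
G=\sum_{j\in\I}\|V_j^{1/2}FL^{\alpha-1}P_j\|_{\HS}^2,\qquad M_j=V_j^{1/2}FL^{2\alpha-2}P_j .
\]

\textbf{Step 1: comparison of $\Theta_\alpha$ with $G$.} We have $G=\sum_j\ip{V_j^{1/2}FW_j^{1/2}}{M_jW_j^{-1/2}}_{\HS}$. By Cauchy--Schwarz, $G^2\le\Theta_\alpha Y$, where $Y=\sum_jw_j^{-1}\Tr(M_jW_j^{-1}M_j^*)$. Since $W_j^{-1}=I+\widehat L/t_j$ is independent of $\widehat\Sigma$ and has mean $I+L/t_j$,
\[
\be[Y\mid\widehat\Sigma]=\sum_{j\in\I}\ \sum_{k:\,\ell_j/2<\lambda_k\le\ell_j}\lambda_k^{2\alpha-2}\|V_j^{1/2}F\phi_k\|^2\,\frac{\lambda_k^{2\alpha-2}}{w_j}\Big(1+\frac{\lambda_k}{t_j}\Big)\le8G .
\]
Markov's inequality gives $Y\le8G/\delta_0$, and hence $\Theta_\alpha\ge\delta_0G/8$, with probability at least $1-\delta_0$.

\textbf{Step 2: a deterministic lower bound on $G$.} By Lemma \ref{lem:clip},
\[
FL^{\alpha-1}P_j=DJL^{b/2}P_j+EL^{\alpha-1/2}P_j .
\]
All eigenvalues involved exceed $\ell_*/2$. Using $\|A+B\|_{\HS}^2\ge\frac12\|A\|_{\HS}^2-\|B\|_{\HS}^2$ and $I-\widehat\Sigma/\nu_j\preceq V_j\preceq I$, we obtain
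\begin{equation}\label{Gbound}
G\ge\frac12\sum_{j\in\I}\|DJL^{b/2}P_j\|_{\HS}^2-\frac12\sum_{j\in\I}\frac{\|\widehat\Sigma^{1/2}DJL^{b/2}P_j\|_{\HS}^2}{\nu_j}-2\ell_*^{\,b-a}\|E\|_{\HS}^2 .
\end{equation}
The eigenvalues not covered by the $P_j$ are smaller than $\ell_*$, and
\begin{equation}\label{tail}
\sum_{\lambda_k<\ell_*}\lambda_k^b\|J\phi_k\|^2\le R^2Q\,\ell_*^{b-s}=R^2Q\gamma .
\end{equation}
As $D\succeq I/2$, the first sum in \eqref{Gbound} is at least $(\Delta_\alpha-R^2Q\gamma)/4$. For the second sum, $\ell_j^b/\nu_j=\gamma$ at every scale and the $P_j$ are mutually orthogonal. The sum is therefore at most
\begin{equation}\label{key}
\gamma\sum_{j\in\I}\|\widehat\Sigma^{1/2}DJP_j\|_{\HS}^2\le\gamma\,\Tr(\widehat\Sigma)\,\|DJ\|^2\le\gamma\tau^2R^2 .
\end{equation}
Finally, $\ell_*^{b-a}\|\bar y\|^2\lesssim\gamma$ by \eqref{smallmean} and \eqref{four}(ii). Inserting the bound on $\|E\|_{\HS}^2$ gives $8G\ge\Delta_\alpha-\ell_*^{b-a}\Delta_{1/2}^2/(2R^2)-K_2\gamma$, which completes the proof.
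\end{proof}

\begin{proposition}[Fluctuation]\label{prop:var}
Assume \eqref{smallmean}. On the event \eqref{event},
\[
\Var(U_\alpha\mid\widehat L,\widehat\Sigma)\lesssim\gamma\,\Theta_\alpha+\gamma^2 .
\]
\end{proposition}

\begin{proof}
Let $\widehat\mu_i$ be the eigenvalues of $\widehat\Sigma$, so that $\sum_i\widehat\mu_i\le\tau^2$. Put
\[
p(t)^2=\sum_k\min\{\lambda_k,t\}^2,\qquad q_j^2=\sum_i\min\{\widehat\mu_i,\nu_j\}^2 .
\]
Then $p(t)\lesssim t^{1-s/2}$ and $q_j\lesssim\min\{1,\nu_j^{1/2}\}$. The sequences $\ell_j$ and $\nu_j$ are geometric, so summing first over $j$ also gives
\begin{equation}\label{squaresum}
\sum_{j\in\I}\ell_j^{s-2}p(\ell_j)^2\lesssim\sum_k\lambda_k^s\lesssim1,\qquad
\sum_{j\in\I}\frac{q_j^2}{\nu_j}\lesssim\sum_i\widehat\mu_i\lesssim1 .
\end{equation}
On the event \eqref{event} we have $0\preceq L^{1/2}W_jL^{1/2}\preceq2t_jL(L+t_jI)^{-1}$. Hence $L^{1/2}W_jL^{1/2}$ has operator norm at most $2t_j$ and Hilbert--Schmidt norm at most $2p(t_j)$. Moreover,
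\[
\|V_j^{1/2}\Gamma V_j^{1/2}\|_{\HS}\le\|V_j\widehat\Sigma\|_{\HS}+\|\Sigma-\widehat\Sigma\|_{\HS}+\|\bar y\|^2\lesssim q_j+T^{-1/2}.
\]
Lemma \ref{lem:U}, the triangle inequality in $L^2$ and Cauchy--Schwarz now yield
\[
\Var(U_\alpha\mid\widehat L,\widehat\Sigma)^{1/2}\lesssim\Big(\frac{\Theta_\alpha\T_1}{T}\Big)^{1/2}+\frac{\T_2}{T},
\]
where
\[
\T_1=\sum_{j\in\I}w_jt_j,\qquad\T_2=\sum_{j\in\I}w_j\,p(t_j)\,(q_j+T^{-1/2}).
\]
It remains to show that both are $O(\gamma T)$.

\textbf{Bound on $\T_1$.} We have $\T_1\le\sum_j\ell_j^{b-a}+\ut\sum_j\ell_j^{b-a-1}$. The second term is $O(\gamma T)$ by \eqref{four}(iii). If $b<a$, so is the first, by \eqref{four}(ii). If $b=a$, the first term is $O(\log T)$, while $\gamma T\ge T^{1-\kappa_1}$ and $\kappa_1<1$.

\textbf{Bound on $\T_2$.} Let $\T_2'$ be the same sum with $p(\ell_j)$ in place of $p(t_j)$. We split it into three parts. By \eqref{four}(iv) and (i),
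\[
T^{-1/2}\sum_{j\in\I}w_jp(\ell_j)\lesssim T^{-1/2}\ell_*^{\,b-a-s/2}\le\gamma T,\qquad
\sum_{\ell_j\ge\ell_\circ}w_jp(\ell_j)q_j\lesssim\ell_\circ^{\,b-a-s/2}\le\gamma T .
\]
For the remaining part, Cauchy--Schwarz and \eqref{squaresum} give
\[
\sum_{\ell_*\le\ell_j<\ell_\circ}w_jp(\ell_j)q_j\lesssim\max_{\ell_*\le\ell\le\ell_\circ}\ell^{\,b-a-s/2}\Big(\frac{\ell^b}{\gamma}\Big)^{1/2}=\max\big\{\ell_*^{\,b-a},\ \ell_\circ^{\,b-a-s/2}\big\}\le\gamma T .
\]
Here we used that a power function is largest at an endpoint. Thus $\T_2'\lesssim\gamma T$.

\emph{Case 1: $\ut=0$ or $a\ge2s$.} In the latter case, \eqref{four}(ii) gives $\ell_*\ge T^{-1/(a-s)}\ge T^{-1/s}\gtrsim\ut$. In both cases $t_j\lesssim\ell_j$. Since $p(t_j)\le(t_j/\ell_j)p(\ell_j)$, we get $\T_2\lesssim\T_2'$.

\emph{Case 2: $\ut>0$ and $a<2s$.} Only indices with $\ell_*\le\ell_j<\ut$ contribute to $\T_2-\T_2'$, so we may assume $\ell_*<\ut$. The quantity $w_j\nu_j^{1/2}$ is proportional to $\ell_j^{3b/2-a-1}$, and this exponent is at most $a/2-1<0$. Summing geometric series and using $T^{-1/2}\asymp\ut^{s/2}$, we find
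\[
\T_2-\T_2'\lesssim\ut^{1-s/2}\,\ell_*^{\,b-a-1}\big(\ell_*^{s/2}+T^{-1/2}\big)\lesssim\ut\,\ell_*^{\,b-a-1}\lesssim\gamma T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\be\|y\|^2\le R^2+\sigma^2\le\tau^2$, the sample mean of the outputs is within $\tau/\sqrt{\delta_0T}$ of $\bar y$ with probability at least $1-\delta_0$.

Suppose $S^\dagger=0$. Then $\bar y=0$ and $\Theta_{1/2}=\Theta_\alpha=0$. By Lemma \ref{lem:event}, Proposition \ref{prop:var} and Chebyshev's inequality, we can fix $K_1$ so that the test rejects with probability at most $5\delta_0$.

Now suppose $\Delta_\alpha\ge K\gamma_\alpha$. If \eqref{smallmean} fails, the first rule in \eqref{test} rejects with probability at least $1-\delta_0$. So assume \eqref{smallmean}. By Proposition \ref{prop:var}, there is a constant $K_3\ge2K_1$ with the following property. If \eqref{event} holds and $\Theta_\alpha\ge K_3\gamma_\alpha$, then $U_\alpha>\Theta_\alpha/2\ge K_1\gamma_\alpha$ with conditional probability at least $1-\delta_0$. The same holds with $1/2$ in place of $\alpha$.

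For the index $1/2$ we have $b=a$ and $\Delta_{1/2}^2/(2R^2)\le\Delta_{1/2}/2$. Proposition \ref{prop:signal} therefore provides a constant $K_4$ such that, if $\Delta_{1/2}\ge K_4\gamma_{1/2}$, the second rule rejects with probability at least $1-4\delta_0$. This settles $\alpha=1/2$.

It remains to consider $\alpha<1/2$ and $\Delta_{1/2}<K_4\gamma_{1/2}$. Write $\bar\kappa=\min\{\kappa_2,\kappa_3\}$ for $\Phi_T$ and $\bar\kappa=\min\{\kappa_2,\kappa_4\}$ for $\Phi_T'$. The ratio $\bar\kappa(\alpha)/(b-s)$ does not depend on $\alpha$, and $\bar\kappa(1/2)\le1<2\kappa_1(1/2)$. Hence
\[
\ell_*^{a-s}\ge T^{-\bar\kappa(1/2)}\ge\gamma_{1/2}^2,\qquad\text{so that}\qquad\ell_*^{\,b-a}\Delta_{1/2}^2\le K_4^2\,\ell_*^{b-s}=K_4^2\gamma_\alpha .
\]
For large $K$, Proposition \ref{prop:signal} gives $\Theta_\alpha\ge K_3\gamma_\alpha$ with probability at least $1-\delta_0$. The third rule then rejects with probability at least $1-4\delta_0$. The total risk is at most $9\delta_0=\delta$.
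\end{proof}

\subsection{Upper Bound under the Strong Regularity Condition}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Use the test \eqref{test} with $\gamma_\alpha=T^{-\kappa_1(\alpha)}$ and with $\ell_*$ redefined as $\gamma^{1/b}=T^{-2/(2a+s)}$. Then $\ell_*^{b-a}\le\ell_*^{b-a-s/2}=\gamma T$. The left side of \eqref{tail} is at most $\ell_*^b\|J\|_{\HS}^2\le R^2\gamma$, so Proposition \ref{prop:signal} remains valid. Since $\ell_*\ge T^{-1/s}$, we have $t_j\lesssim\ell_j$ and
\[
\T_1+\T_2\lesssim\sum_{j\in\I}\ell_j^{b-a-s/2}\lesssim\gamma T .
\]
Thus Proposition \ref{prop:var} remains valid too. Finally, $\gamma_{1/2}^2\le1/T$ gives $\ell_*^{b-a}\gamma_{1/2}^2\le\gamma_\alpha$. The proof now ends as that of Theorem \ref{thm:upper}.
\end{proof}

\section{Proofs of Minimax Lower Bounds}\label{sec:lower}

Let $\bp_0$ be a mixture of sample laws with $S^\dagger=0$, and let $\bp_1$ be a mixture of sample laws with $\Delta_\alpha\ge\gamma$. Every test has risk at least $1-\TV(\bp_0,\bp_1)$ at separation $\gamma$. This also covers tests with $L$ known, provided that all laws in both mixtures have the same $L$.

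We identify Euclidean spaces with subspaces of $\H_1$ and $\H_2$. Put $Q_0=\min\{1,Q\}$. Every centered Gaussian input with $\Tr(L^s)\le Q_0$ satisfies Assumption \ref{as:input}. In all constructions, $d$ is an integer, $0<h\le\min\{R,\sigma\}$ is a small constant, and
\begin{equation}\label{lambda}
\lambda=\Big(\frac{Q_0}{2d}\Big)^{1/s},\qquad\text{so that}\quad\lambda\le d^{-1/s}\quad\text{and}\quad d\lambda^a\le\tfrac12 .
\end{equation}

We need two propositions, both proved in the Appendix. The first is a second moment computation of the kind used in \cite{CM,RISW}. The operator-norm constraint forces us to use alternatives with many equal singular values.

\begin{proposition}\label{prop:chi}
Let $1\le m\le d\le T$ and $\vartheta^2\le1/2$. Let $O$ be uniformly distributed among the $m\times d$ matrices with orthonormal rows. Given $O$, draw $T$ independent copies of $(\xi,\ \vartheta O\xi+\sqrt{1-\vartheta^2}\,\zeta)$, where $\xi\in\br^d$ and $\zeta\in\br^m$ are independent standard Gaussian vectors. The law $\bp_\vartheta$ of this sample satisfies
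\[
1+\chi^2(\bp_\vartheta\,\|\,\bp_0)\le\exp\big(3T^2\vartheta^4m/d\big).
\]
\end{proposition}

The second proposition handles ranks above the sample size. We write $P_Z$ for the law of $Z$, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\TV\le H$, that $H^2\le2$, and that $H^2$ is jointly convex.

\begin{proposition}\label{prop:wishart}
Let $d\ge T\ge3$, $N=4T$ and $\mu_1,\mu_2>0$. Let $Z_1,Z_2\in\br^{T\times N}$ and $\Xi\in\br^{T\times d}$ be independent standard Gaussian matrices, and put
\[
A=Z_1Z_1^\top+\mu_1\Xi\Xi^\top,\qquad B=Z_2Z_2^\top+\mu_2\Xi\Xi^\top .
\]
Then
\begin{align}
H^2(P_{(\Xi,B)},P_\Xi\otimes P_B)&\le\mu_2^2\,Td,\label{w1}\\
H^2(P_{(A,B)},P_A\otimes P_B)&\le36(\mu_1\mu_2d)^2+4e^{-d/2}.\label{w2}
\end{align}
\end{proposition}

The point of \eqref{w2} is that $\mu_1$ and $\mu_2$ multiply. The two matrices can be nearly independent even when each is strongly dependent on $\Xi$. The proof bounds mutual information by Fisher information through the logarithmic Sobolev inequality, as in \cite{ALPC}. It then passes an optimal coupling through the second channel, in the spirit of \cite{PW}.

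\subsection{Alternatives of Rank at Most $T$}

In Proposition \ref{prop:chi}, take $\vartheta^2=h^2m\lambda^a/\sigma^2$, which is at most $1/2$ by \eqref{lambda}. Set
\[
x=\sqrt\lambda\,\xi,\qquad y=\frac{\sigma}{\sqrt m}\big(\vartheta O\xi+\sqrt{1-\vartheta^2}\,\zeta\big).
\]
For each $O$ this law belongs to $\P$, with $J=hO$ and $\Delta_\alpha=h^2m\lambda^b$. Setting $\vartheta=0$ gives a null law with the same input. By Proposition \ref{prop:chi},
\begin{equation}\label{chi}
\log(1+\chi^2)\le3h^4\sigma^{-4}\,T^2m^3d^{-1-2a/s}.
\end{equation}

\textbf{Case 1:} Take $m=1$ and $d=\lceil T^{2s/(2a+s)}\rceil\le T$. Then $\Delta_\alpha\asymp h^2T^{-\kappa_1}$. Also $\|J\|_{\HS}=h$, so the laws lie in $\widetilde\P$.

\textbf{Case 2:} If $a\ge2s$, take $m=d=\lceil T^{s/(a-s)}\rceil\le T$. Then $\Delta_\alpha\asymp h^2T^{-\kappa_2}$.

In both cases the right side of \eqref{chi} is at most $3h^4/\sigma^4$. Hence $\TV\le\sqrt{\chi^2}<1-\delta$ for small $h$. This proves part (3) of Theorem \ref{thm:lower}. By \eqref{order}, it also proves parts (1) and (2) when $a\ge2s$.

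\subsection{Alternatives of Rank Larger than $T$}\label{sub:high}

Suppose now that $a<2s$. By \eqref{order} and Case 1, it remains to prove lower bounds of order $T^{-\kappa_3}$ for unknown $L$ and $T^{-\kappa_4}$ for known $L$.

\textbf{Unknown $L$.} Let $N=4T$, $\lambda_0=(Q_0/(2N))^{1/s}$ and $d=\lceil N^{(1+s)/(a+1-s)}\rceil\ge N$. Draw independent Haar orthogonal matrices $O_1,O_2$ of order $N+d$, once for the whole sample. Let $\zeta_1,\zeta_2\in\br^N$ and $\xi,\xi'\in\br^d$ be independent standard Gaussian vectors. Under the alternative, set
\begin{equation}\label{hidden}
x=O_1\big(\sqrt{\lambda_0}\,\zeta_1,\ \sqrt\lambda\,\xi\big),\qquad
y=O_2\Big(\frac{\sigma}{\sqrt{2N}}\,\zeta_2,\ h\lambda^{a/2}\xi\Big).
\end{equation}
Under the null, replace $\xi$ by $\xi'$ in $y$ only. In both cases $\Tr(L^s)=Q_0$, and the noise variance is at most $\sigma^2/2+h^2d\lambda^a\le\sigma^2$. Under the alternative, $J=hO_2\operatorname{diag}(0,I_d)O_1^\top$ and
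\[
\Delta_\alpha=h^2d\lambda^b\asymp h^2T^{-\kappa_3}.
\]

Two matrices of the same size whose rows have the same Gram matrix differ by an orthogonal factor on the right. Hence the conditional law of the sample, given the Gram matrix of the inputs and that of the outputs, is the same under both mixtures. It suffices to compare the laws of these two Gram matrices. Under the alternative they are $\lambda_0A$ and $\frac{\sigma^2}{2N}B$, with $A,B$ as in Proposition \ref{prop:wishart} and
\[
\mu_1=\frac{\lambda}{\lambda_0}=\Big(\frac Nd\Big)^{1/s},\qquad\mu_2=\frac{2Nh^2\lambda^a}{\sigma^2}.
\]
Under the null they are independent with the same marginals. Our choice of $d$ gives
\[
\mu_1\mu_2d\le2h^2\sigma^{-2}N^{(1+s)/s}d^{-(a+1-s)/s}\le2h^2/\sigma^2 .
\]
By \eqref{w2}, the total variation distance is below $1-\delta$ for small $h$ and large $T$.

\textbf{Known $L$.} Keep $y$ as in \eqref{hidden}, but take $x=\sqrt\lambda\,\xi$ and $d=\lceil N^{3s/(2a-s)}\rceil\ge N$. The input law is now fixed, $\|J\|=h$, and $\Delta_\alpha=h^2d\lambda^b\asymp h^2T^{-\kappa_4}$. As before, it suffices to compare the laws of $(\Xi,B)$. By \eqref{w1},
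\begin{equation}\label{knownTV}
\TV^2\le\mu_2^2Td\le4h^4\sigma^{-4}N^3d^{1-2a/s},
\end{equation}
which is at most $4h^4/\sigma^4$. This completes the proof of Theorem \ref{thm:lower}. \qed

The last construction also shows why we assumed $b>s$. If $b\le s$, let $d\to\infty$ with $T$ fixed. The bound \eqref{knownTV} tends to zero, while $\Delta_\alpha\ge h^2Q_0/2$.

\subsection{Lower Bound for Quadratic Tests}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
The inequalities $\kappa_0<\kappa_1$, $\kappa_0<\kappa_2$ and $\kappa_0<\kappa_3$ reduce to $2b<2a+s$, $s>0$ and $s(3-s)<2a$, respectively. All three hold.

Take $d=\lceil T^{2s/(2a-s)}\rceil$, so that $\lambda^aT\sqrt d\le1$. Draw $v$ uniformly from $[0,\sigma^2/2]$, once for the whole sample. Let $g\in\br$ and $\xi,\xi'\in\br^d$ be independent and standard Gaussian. Set $x=\sqrt\lambda\,\xi$ and $y=(\sqrt v\,g,\ h\lambda^{a/2}\xi)$ under the alternative, and replace $\xi$ by $\xi'$ in $y$ under the null. These laws lie in $\P$ and share the same input law. Under the alternative, $\Delta_\alpha=h^2d\lambda^b\asymp h^2T^{-\kappa_0}$.

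Collect the $T$ copies of $g,\xi,\xi'$ into $\mathbf g,\Xi,\Xi'$, and write $A=A(\mathbf x)$. The statistic \eqref{quad} equals
\[
v\,\mathbf g^\top A\mathbf g+h^2\lambda^a\ip{A}{\Xi\Xi^\top}_{\HS}
\]
under the alternative, and the same with $\Xi'\Xi'^\top$ under the null. Condition on $(\mathbf g,\Xi,\Xi')$. If $A=0$ the two statistics agree. Otherwise they are almost surely uniform on two translates of one interval, and their total variation distance is at most
\[
\min\Big\{1,\ \frac{2h^2\lambda^a\|A\|_{\HS}\|\Xi\Xi^\top-\Xi'\Xi'^\top\|_{\HS}}{\sigma^2|\mathbf g^\top A\mathbf g|}\Big\}.
\]
The Carbery--Wright inequality \cite[Theorem 8]{CW} states that every nonzero polynomial $f$ of degree at most two satisfies $\bp\big(|f(\mathbf g)|\le t(\be f(\mathbf g)^2)^{1/2}\big)\le C\sqrt t$ for all $t>0$, with $C$ universal. We apply it conditionally on $\Xi$, noting that $\be[(\mathbf g^\top A\mathbf g)^2\mid\Xi]\ge\|A\|_{\HS}^2$. We also have
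\begin{equation}\label{gramdiff}
\be\|\Xi\Xi^\top-\Xi'\Xi'^\top\|_{\HS}^2=2T(T+1)d\le4T^2d .
\end{equation}
The two joint laws of $\mathbf x$ and the statistic are therefore at total variation distance at most $C\sqrt t+4h^2/(\sigma^2t)$. Choosing first $t$ and then $h$ small makes this less than $1-\delta$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

We have determined the minimax detection rate for weakly regular operators, with and without knowledge of the input covariance. The difference from learning is visible in \eqref{key}. An operator-norm bound on $J$ pairs with a trace bound on the output covariance, so discarding the noisiest output directions removes little signal. A test can afford to discard them, while an estimator has to account for every direction. The gain is limited by how well the two covariances can be estimated from $T$ observations, and Proposition \ref{prop:wishart} shows that this limit is intrinsic.

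The results apply to the hypothesis $S^\dagger=S_0$ whenever $S^\dagger-S_0$ is weakly regular, on replacing $y$ by $y-S_0x$. The test depends on the data only through inner products, so it can be computed for kernel features.

Some questions remain. Our test uses the parameters of the class, and we have not determined the cost of adapting to them. Theorem \ref{thm:quad} concerns a single quadratic form and does not cover studentized or permutation-calibrated versions. Finally, we do not know whether the optimal rate can be attained at the computational cost of one pass of SGD.

\appendix
\section{Appendix: Proofs of Lemmas and Propositions}

\subsection{Proof of Lemma \ref{lem:clip}}

Write $u=\pi(w+e)$, where $w=S^\dagger(x-x')$ and $e=\epsilon-\epsilon'$. The vector $e$ is symmetric and independent of $(x,x')$, and $\be\|e\|^2\le2\sigma^2$. Expanding in an orthonormal basis and applying Cauchy--Schwarz gives $\be\|S^\dagger x\|^4\le c\Delta_{1/2}^2$, as in \cite[Proposition 2.1]{YS}. Hence
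\[
\be\|w\|^2\le2R^2,\qquad\be\|w\|^4\le16c\,\Delta_{1/2}^2 .
\]
Let $\psi(z)=(1+\|z\|^2/\tau^2)^{-1/2}$, so that $\pi(z)=\psi(z)z$. By convexity, $\be\psi(e)^2\ge\be\psi(e)^3\ge1-3\sigma^2/\tau^2\ge1/2$.

\textbf{Part (1).} The derivative $\pi'(z)=\psi(z)I-\tau^{-2}\psi(z)^3z\otimes z$ satisfies $\psi(z)^3I\preceq\pi'(z)\preceq I$. Therefore $D=\be\pi'(e)$ satisfies $I/2\preceq D\preceq I$. The second derivative is
\[
\pi''(z)[f,f]=-\tau^{-2}\psi(z)^3\big(2\ip zff+\|f\|^2z\big)+3\tau^{-4}\psi(z)^5\ip zf^2z .
\]
Since $\psi(z)\|z\|\le\tau$, its norm is at most $6\|f\|^2/\tau$. Thus $u=\pi(e)+\pi'(e)w+\omega$ with $\|\omega\|\le3\|w\|^2/\tau$. As $\be\pi(e)=0$ and $\be[w\otimes x]=S^\dagger L-\bar y\otimes\be x$, we obtain
\[
F=DS^\dagger L+\be[(\omega-D\bar y)\otimes x].
\]
The last term equals $EL^{1/2}$, where $E\phi_k=\be[(\omega-D\bar y)\lambda_k^{-1/2}\ip x{\phi_k}]$ and $E=0$ on $\ker L$. The variables $\lambda_k^{-1/2}\ip x{\phi_k}$ are orthonormal in $L^2$. Bessel's inequality gives
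\[
\|E\|_{\HS}^2\le\be\|\omega-D\bar y\|^2\le2\|\bar y\|^2+\frac{288c\,\Delta_{1/2}^2}{\tau^2}\le2\|\bar y\|^2+\frac{\Delta_{1/2}^2}{32R^2}.
\]

\textbf{Part (2).} By expansion in orthonormal bases, it suffices to prove
\begin{equation}\label{mixed}
\be\big[\ip uf^2\ip xh^2\big]\le16c\,\ip f{\Gamma f}\ip h{Lh},\qquad f\in\H_2,\ h\in\H_1 .
\end{equation}
Put $\beta=1+\|w\|/\tau$. The function $1/\psi$ is at least $1$ and is $\tau^{-1}$-Lipschitz, so
\[
\psi(e)/\beta\le\psi(w+e)\le\beta\psi(e).
\]
Let $v_1=\be\ip{S^\dagger x}f^2$ and $v_2=\be\ip{\pi(e)}f^2$. We have $(\be\ip wf^4)^{1/2}\le4\sqrt c\,v_1$ and $(\be\beta^4)^{1/2}\le4$. From $|\ip uf|\le|\ip wf|+\beta|\ip{\pi(e)}f|$, independence and Cauchy--Schwarz, it follows that
\begin{equation}\label{mixed2}
\be\big[\ip uf^2\ip xh^2\big]\le8c\,(v_1+v_2)\ip h{Lh}.
\end{equation}
In the other direction, the symmetry of $e$ removes the cross term in
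\[
\ip f{\Sigma f}\ge\be\big[\beta^{-2}\psi(e)^2\ip{w+e}f^2\big]=\be\psi(e)^2\ \be\big[\beta^{-2}\ip wf^2\big]+v_2\,\be\beta^{-2}.
\]
The inequality $\beta^{-2}\ge1-2\|w\|/\tau$ gives $\be\beta^{-2}\ge1/2$ and
\[
\be\big[\beta^{-2}\ip wf^2\big]\ge2v_1-2\ip{\bar y}f^2-\frac{8\sqrt{2c}\,R}{\tau}v_1\ge v_1-2\ip{\bar y}f^2 .
\]
Hence $v_1+v_2\le2\ip f{\Gamma f}$. Together with \eqref{mixed2}, this proves \eqref{mixed}. \qed

\subsection{Proof of Lemma \ref{lem:U}}

Let $k=\ip{u_1}{Vu_2}\ip{x_1}{Wx_2}$. Then $k_1=\be[k\mid x_1,u_1]=\ip{u_1}{VFWx_1}$ and $\be k=\Tr(F^*VFW)=\theta$. The variance formula for U-statistics gives
\[
\Var(U)\le\frac4n\be k_1^2+\frac{2}{n(n-1)}\be k^2 .
\]
Since $\|u_1\|\le\tau$, we have $\be k_1^2\le\tau^2\|VFWL^{1/2}\|_{\HS}^2\le\tau^2\theta\|L^{1/2}WL^{1/2}\|$. Next, apply \eqref{mixed} to $(x_1,u_1)$ and then Lemma \ref{lem:clip}(2) to $(x_2,u_2)$. This gives
\[
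\be k^2\le16c\,\be\big[\|\Gamma^{1/2}Vu_2\|^2\|L^{1/2}Wx_2\|^2\big]\le(16c)^2\Tr(V\Gamma V\Gamma)\Tr(WLWL).
\]
The two traces are the squared Hilbert--Schmidt norms in the statement. \qed

\subsection{Proof of Lemma \ref{lem:event}}

We have $\be\|\widehat\Sigma-\Sigma\|_{\HS}^2\le\tau^4/n$, so the second assertion fails with probability at most $\delta_0$. The first is trivial when $\widehat L=L$. Otherwise it suffices to prove it for $t=\ut$.

Let $\mathcal V=\{h:\ip h{(L+\ut I)h}\le1\}$ and $\varphi(z)=\min\{z^2,c\}$. The function $\varphi$ is $2\sqrt c$-Lipschitz, and $z^2-z^4/(4c)\le\varphi(z)\le z^2$. Thus $\be\varphi(\ip xh)\ge\ip h{Lh}-1/4$ on $\mathcal V$. Put
\[
Z=\sup_{h\in\mathcal V}\Big(\be\varphi(\ip xh)-\frac1n\sum_{i=4n+1}^{5n}\varphi(\ip{x_i}h)\Big)\ge0 .
\]
Symmetrization and the contraction principle \cite[Chapter 4]{LT} give
\[
\be Z\le4\sqrt c\,\Big(\frac{\Tr(L(L+\ut I)^{-1})}{n}\Big)^{1/2}\le4\Big(\frac{cQ}{n\ut^s}\Big)^{1/2}=\frac{\delta_0}4 .
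\]
So $Z\le1/4$ with probability at least $1-\delta_0$. On this event, $\ip h{\widehat Lh}\ge\ip h{Lh}-1/2$ on $\mathcal V$. In particular, $\ip h{(L+\ut I)h}=1$ implies $\ip h{(\widehat L+\ut I)h}\ge1/2$. \qed

\subsection{Proof of Proposition \ref{prop:chi}}

Given $O$, one observation is centered Gaussian with covariance $I+M_O$, where
\[
M_O=\vartheta\begin{pmatrix}0&O^\top\\O&0\end{pmatrix},\qquad\|M_O\|<1 .
\]
Let $f_O$ be its density and let $f_0$ be the standard Gaussian density. A Gaussian integral gives
\[
\int\frac{f_Of_{O'}}{f_0}=\det(I-M_OM_{O'})^{-1/2}=\det(I_m-\vartheta^2OO'^\top)^{-1}.
\]
Since $|\Tr((OO'^\top)^k)|\le m$ and $\vartheta^2\le1/2$, the power series of the logarithm bounds this by $\exp(\vartheta^2\ip O{O'}_{\HS}+m\vartheta^4)$. With $O'$ an independent copy of $O$, it follows that
\begin{equation}\label{chi2}
1+\chi^2(\bp_\vartheta\,\|\,\bp_0)\le e^{Tm\vartheta^4}\,\be\exp\big(T\vartheta^2\ip O{O'}_{\HS}\big).
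\end{equation}
Realize $O$ through the polar decomposition $Z=(ZZ^\top)^{1/2}O$ of an $m\times d$ standard Gaussian matrix. The two factors are independent. By rotation invariance, $\be[Z\mid O]=(\be\varsigma)O$, where $\varsigma$ is a uniformly chosen singular value of $Z$. We have $\be\varsigma^2=d$ and $\be\varsigma^4=d(d+m+1)\le3d^2$. H\"older's inequality gives $(\be\varsigma)^2\ge(\be\varsigma^2)^3/\be\varsigma^4\ge d/3$. By Jensen's inequality,
\[
\be e^{t\ip O{O'}_{\HS}}\le\be e^{t\ip Z{O'}_{\HS}/\be\varsigma}\le e^{3t^2m/(2d)} .
\]
Insert this in \eqref{chi2} and use $T\le T^2/d$. \qed

\subsection{Proof of Proposition \ref{prop:wishart}}

\textbf{Step 1: shifts of a Wishart matrix.} Equip the symmetric $T\times T$ matrices with the Hilbert--Schmidt inner product. The matrix $X=Z_1Z_1^\top$ has density
\[
f(X)\propto(\det X)^ke^{-\Tr(X)/2}\,\mathbf 1_{\{X\succ0\}},\qquad k=\frac{N-T-1}2\ge4 .
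\]
Thus $\sqrt f$ is $C^1$ on the whole space, and $f$ is $C^2$ with integrable derivatives. Let $\mathsf s(X)=\nabla\log f(X)=kX^{-1}-I/2$. We use the inverse Wishart moment formula \cite{vR}
\[
\be X^{-2}=\frac{N-1}{(N-T)(N-T-1)(N-T-3)}\,I .
\]
For symmetric $M$, the identity $\int\partial_M^2f=0$ gives
\begin{equation}\label{fisher}
\begin{aligned}
\be\ip{\mathsf s(X)}M_{\HS}^2&=k\,\be\Tr(X^{-1}MX^{-1}M)\le k\,\be\Tr(MX^{-2}M)\\
&=\frac{(N-1)\|M\|_{\HS}^2}{2(N-T)(N-T-3)}\le\frac{\|M\|_{\HS}^2}{T}.
\end{aligned}
\end{equation}
Summing over an orthonormal basis shows that $\be\|\mathsf s(X)\|_{\HS}^2\le T$. Also,
\[
H(P_{X+M},P_X)\le\|\partial_M\sqrt f\|_{L^2}\le\frac{\|M\|_{\HS}}{2\sqrt T}.
\]
Write $\mathsf K_\Xi$ for the conditional law of $B$ given $\Xi$. For any two matrices $\Xi,\Xi'$ we have shown that
\begin{equation}\label{channel}
H^2(\mathsf K_\Xi,\mathsf K_{\Xi'})\le\frac{\mu_2^2}{4T}\|\Xi\Xi^\top-\Xi'\Xi'^\top\|_{\HS}^2 .
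\end{equation}

\textbf{Step 2: proof of \eqref{w1}.} The left side of \eqref{w1} equals $\be H^2(\mathsf K_\Xi,P_B)$. By convexity it is at most $\be H^2(\mathsf K_\Xi,\mathsf K_{\Xi'})$, where $\Xi'$ is an independent copy of $\Xi$. Now apply \eqref{channel} and \eqref{gramdiff}.

\textbf{Step 3: the law of $\Xi$ given $A$.} Let $\mathsf W_2$ be the quadratic Wasserstein distance and let $D_{kl}$ be the Kullback--Leibler divergence. For the standard Gaussian law $P_\Xi$, Talagrand's inequality \cite{Ta} and the logarithmic Sobolev inequality \cite{Gr} state that
\[
\mathsf W_2^2(P,P_\Xi)\le2D_{kl}(P\,\|\,P_\Xi)\le\int\Big\|\nabla\log\frac{dP}{dP_\Xi}\Big\|_{\HS}^2\,dP .
\]
Take $P=P_{\Xi\mid A}$. Its density with respect to $P_\Xi$ is proportional to $f(A-\mu_1\Xi\Xi^\top)$, whose square root is $C^1$ with compact support in $\Xi$. The gradient of its logarithm is $-2\mu_1\mathsf s(X)\Xi$, where $X=A-\mu_1\Xi\Xi^\top$. Under the joint law, $X$ and $\Xi$ are independent. Averaging over $A$ gives
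\begin{equation}\label{transport}
\be\,\mathsf W_2^2(P_{\Xi\mid A},P_\Xi)\le4\mu_1^2\,\be\|\mathsf s(X)\Xi\|_{\HS}^2=4\mu_1^2d\,\be\|\mathsf s(X)\|_{\HS}^2\le4\mu_1^2dT .
\end{equation}

\textbf{Step 4: proof of \eqref{w2}.} The matrices $A$ and $B$ are conditionally independent given $\Xi$. Hence $P_{B\mid A}$ and $P_B$ are the mixtures of $\mathsf K_\Xi$ over $P_{\Xi\mid A}$ and $P_\Xi$, respectively. Fix $A$, and let $(\Xi,\Xi')$ be an optimal coupling of these two mixing laws. If both matrices have operator norm at most $3\sqrt d$, then
\[
\|\Xi\Xi^\top-\Xi'\Xi'^\top\|_{\HS}\le6\sqrt d\,\|\Xi-\Xi'\|_{\HS}.
\]
Convexity, \eqref{channel} and the bound $H^2\le2$ therefore give
\[
H^2(P_{B\mid A},P_B)\le\frac{9\mu_2^2d}{T}\,\mathsf W_2^2(P_{\Xi\mid A},P_\Xi)+2\,\bp\big(\|\Xi\|>3\sqrt d\mid A\big)+2\,\bp\big(\|\Xi\|>3\sqrt d\big).
\]
By \cite[Theorem II.13]{DS}, $\bp(\|\Xi\|>\sqrt d+\sqrt T+t)\le e^{-t^2/2}$. Since $T\le d$, this gives $\bp(\|\Xi\|>3\sqrt d)\le e^{-d/2}$. The left side of \eqref{w2} equals $\be H^2(P_{B\mid A},P_B)$. Taking expectations and using \eqref{transport} proves \eqref{w2}. \qed

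\medskip
\noindent The use of large eigenvalues in \eqref{hidden} to conceal small ones is analogous to the use of heavy elements in lower bounds for discrete independence testing \cite{DK}.

\begin{thebibliography}{99}

\bibitem{ALPC}
E.~Aras, K.-Y. Lee, A.~Pananjady, and T.~A. Courtade.
A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors.
arXiv:1902.08582, 2019.

\bibitem{CM}
T.~T. Cai and Z.~Ma.
Optimal hypothesis testing for high dimensional covariance matrices.
{\em Bernoulli}, 19(5B):2359--2388, 2013.

\bibitem{CW}
A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$.
{\em Mathematical Research Letters}, 8:233--248, 2001.

\bibitem{CSA}
J.~Chen and D.~Sanz-Alonso.
Optimal multiscale learning of linear operators.
arXiv:2606.16913, 2026.

\bibitem{DS}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
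In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\bibitem{DT}
H.~Dette and J.~Tang.
Statistical inference for function-on-function linear regression.
arXiv:2109.13603, 2021.

\bibitem{DK}
I.~Diakonikolas and D.~M. Kane.
A new approach for testing properties of discrete distributions.
In {\em IEEE Symposium on Foundations of Computer Science}, 2016.

\bibitem{FGSS}
K.~Fukumizu, A.~Gretton, X.~Sun, and B.~Sch\"olkopf.
Kernel measures of conditional dependence.
{\em Advances in Neural Information Processing Systems}, 20, 2007.

\bibitem{Gr}
L.~Gross.
Logarithmic Sobolev inequalities.
{\em American Journal of Mathematics}, 97(4):1061--1083, 1975.

\bibitem{HSL}
O.~Hagrass, B.~K. Sriperumbudur, and B.~Li.
Spectral regularized kernel two-sample tests.
{\em The Annals of Statistics}, 52(3):1076--1101, 2024.

\bibitem{HMV}
N.~Hilgert, A.~Mas, and N.~Verzelen.
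Minimax adaptive tests for the functional linear model.
{\em The Annals of Statistics}, 41(2):838--869, 2013.

\bibitem{ISS}
Yu.~I. Ingster, T.~Sapatinas, and I.~A. Suslina.
Minimax signal detection in ill-posed inverse problems.
{\em The Annals of Statistics}, 40(3):1524--1549, 2012.

\bibitem{IS}
Yu.~I. Ingster and I.~A. Suslina.
{\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, 2003.

\bibitem{KST}
Kernel score tests for independence and conditional independence via regularized Pearson divergence.
Preprint, arXiv:2612.49954.

\bibitem{KMSZ}
P.~Kokoszka, I.~Maslova, J.~Sojka, and L.~Zhu.
Testing for lack of dependence in the functional linear model.
{\em Canadian Journal of Statistics}, 36(2):207--222, 2008.

\bibitem{KM}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
{\em International Mathematics Research Notices}, 2015(23):12991--13008, 2015.

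\bibitem{LT}
M.~Ledoux and M.~Talagrand.
{\em Probability in Banach Spaces}.
Springer, 1991.

\bibitem{MMS}
M.~Mollenhauer, N.~M\"ucke, and T.~J. Sullivan.
Learning linear operators: Infinite-dimensional regression as a well-behaved non-compact inverse problem.
arXiv:2211.08875, 2022.

\bibitem{Ol}
R.~I. Oliveira.
The lower tail of random quadratic forms with applications to ordinary least squares.
{\em Probability Theory and Related Fields}, 166:1175--1194, 2016.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu.
Wasserstein continuity of entropy and outer bounds for interference channels.
{\em IEEE Transactions on Information Theory}, 62(7):3992--4002, 2016.

\bibitem{RISW}
A.~Ramdas, D.~Isenberg, A.~Singh, and L.~Wasserman.
Minimax lower bounds for linear independence testing.
arXiv:1601.06259, 2016.

\bibitem{SLZ}
S.~Sang, S.-B. Lin, and X.~Zhu.
Spectral regularization for regression specification testing.
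arXiv:2611.41238, 2026.

\bibitem{Ta}
M.~Talagrand.
Transportation cost for Gaussian and other product measures.
{\em Geometric and Functional Analysis}, 6(3):587--600, 1996.

\bibitem{vR}
D.~von Rosen.
Moments for the inverted Wishart distribution.
{\em Scandinavian Journal of Statistics}, 15(2):97--109, 1988.

\bibitem{YS}
J.-Q. Yang and L.~Shi.
Stochastic gradient descent for operator learning in Hilbert spaces: Convergence rates and minimax lower bounds.
arXiv:2402.04691.

\end{thebibliography}

\end{document}
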